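\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algtext*{EndFor}
\algtext*{EndIf}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\hat{\mathcal{R}}}

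\title{Sample-wise Optimal Rademacher Bounds\\ for Multi-view Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Rademacher complexity of multi-view metric learning in vector-valued kernel spaces. The known bound, due to Huusari, Kadri and Capponi, needs a restrictive assumption on the squared Gram matrices of the views, and does not tend to zero for a fixed Gaussian kernel. We give a formula that determines the worst-case complexity over bounded Lipschitz losses on every sample, up to a universal constant and with no assumption on the kernels. The formula partitions the sample and charges each block its size, a trace or a log-determinant. It never exceeds the earlier bound, a simple algorithm approximates it, and the ramp loss attains it on every sample up to logarithms. Under the usual trace assumption it yields the rate $n^{-1/4}$, which we show to be optimal. The formula applies to the ball of any scalar-valued reproducing kernel Hilbert space as well.
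\end{abstract}

\section{Introduction}

This paper is concerned with the generalization ability of multi-view metric learning (MVML). In this method, due to Huusari, Kadri and Capponi~\cite{HKC}, each of $n$ examples comes in $v$ views, and view $l$ has its own kernel $k_l$ with Gram matrix $\K_l$. The learner chooses a metric between the views, of Frobenius norm at most $\alpha$, together with a vector-valued function of norm at most $\beta$. For the resulting class $\cF$, Theorem~1 of~\cite{HKC} gives the Rademacher bound
\begin{equation}\label{eq:old}
\Rad_n(\cF)\le \frac{\beta\sqrt{\alpha}}{n}\Big(\sum_{l=1}^v\tr(\K_l^2)\Big)^{1/2}.
\end{equation}
This is of order $\sqrt{v/n}$ if $\tr(\K_l^2)\le\tau n$. The usual assumption in kernel learning is only $\tr(\K_l)\le \tau n$, and the authors asked whether their assumption can be substantially weakened. The question matters in practice. For i.i.d.\ data and a fixed bounded kernel, $n^{-2}\tr(\K_l^2)$ converges to $\E k_l(x,x')^2$. With Gaussian kernels of fixed width, the right-hand side of~\eqref{eq:old} therefore has a positive limit.

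A Rademacher bound is normally transferred to a bounded Lipschitz loss by a contraction inequality~\cite{MZ,Maurer}, which ignores the boundedness of the loss. Before this step the picture is well understood: bounds are known for other families of learned matrix-valued kernels~\cite{HK}, and for linear classes there are matching lower bounds~\cite{AFM}. Local Rademacher complexities use the whole spectrum of the kernel~\cite{Mendelson,BBM,KB}, but they concern the functions of small $L_2$ norm only. The theorem of Bednorz and Lata{\l}a~\cite{BL} characterizes the Rademacher average of an arbitrary set, through an infimum over decompositions of that set, and does not evaluate it for kernel classes.

The work closest to ours is that of Sabato, Srebro and Tishby~\cite{SST}. For the ramp loss, they treat the leading eigenspace by its dimension and the remaining directions by their trace, at the price of a logarithm. They also prove lower bounds on the sample complexity when the features are independent and sub-Gaussian. Their upper bound depends on the eigenvalues alone. As we illustrate later, every bound of that kind is too large by a factor of order $\sqrt n$ on some samples.

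Our contributions are the following: 1) we determine, on every sample and up to a universal constant, the best Rademacher bound for MVML that is valid for all losses with a given range and Lipschitz constant, and we recover~\eqref{eq:old} with its constant as a special case; 2) we give an algorithm that approximates this bound; 3) we show that the ramp loss attains it on every sample up to logarithms; and 4) we answer the question of~\cite{HKC}. Under the usual trace assumption $\Rad_n(\cF)$ need not tend to zero, whereas after composition with a bounded Lipschitz loss the exact worst-case rate is $n^{-1/4}$.

\section{Preliminaries}

We first recall the hypothesis class of MVML and then define the complexities to be estimated. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_*$ is the nuclear norm. The principal submatrix of $\G$ with index set $I$ is written $\G_I$.

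\subsection{Matrix-valued multi-view kernels}

Let $x_1,\dots,x_n$ be the training inputs. Let $\mathbf k(x)\in\R^{nv\times v}$ be the block diagonal matrix whose $l$-th block is the column $(k_l(x_i,x))_{i=1}^n$. A metric $\A\succ0$ of size $nv\times nv$ defines the matrix-valued kernel $\mathbf k(x)^\top\A\,\mathbf k(z)$, with feature map $\A^{1/2}\mathbf k(x)$. The hypothesis class, called $\mathcal H_\lambda$ in~\cite{HKC}, is
\[
\cF=\big\{x\mapsto \mathbf k(x)^\top\A^{1/2}u\;:\;\A\succ0,\ \|\A\|_F\le\alpha,\ \|u\|\le\beta\big\}.
\]
A function $f=(f^1,\dots,f^v)\in\cF$ predicts $\w^\top f(x)$, where $\w\in\R^v$ is a fixed vector of weights. We write
\[
\HH=\mathrm{blockdiag}(\K_1,\dots,\K_v),\qquad \rho=\beta\sqrt\alpha .
\]

\subsection{Rademacher complexities}

The letter $\sigma$ always denotes independent uniform signs. The quantity bounded in~\eqref{eq:old} is $\Rad_n(\cF)=\frac1n\E\sup_{f\in\cF}\sum_{i,l}\sigma_{il}f^l(x_i)$. Let $\Lip(L,B)$ be the set of $L$-Lipschitz functions from $\R$ to $[-B,B]$.

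\begin{de}[complexity under bounded Lipschitz losses]
With the outer suprema taken over functions in $\Lip(L,B)$, set
\begin{align*}
\Rad_n^{L,B}(\cF)&=\sup_{(\phi_{il})}\frac1n\E\sup_{f\in\cF}\sum_{i=1}^n\sum_{l=1}^v\sigma_{il}\,\phi_{il}\big(f^l(x_i)\big),\\
\Rad_{n,\w}^{L,B}(\cF)&=\sup_{(\phi_i)}\frac1n\E\sup_{f\in\cF}\sum_{i=1}^n\sigma_i\,\phi_i\big(\w^\top f(x_i)\big).
\end{align*}
\end{de}

One should think of $\phi_i$ as the loss $\ell(y_i,\cdot)$, for instance the ramp loss or the square loss of a clipped prediction. The first quantity extends $\Rad_n(\cF)$. By the contraction inequality, the two are equal when $L=1$ and $B\ge\sup_{f,i,l}|f^l(x_i)|$. The second quantity concerns the combined prediction. We will express both through one function of a matrix.

\begin{de}[complexity of a Gram matrix]\label{de:S}
Let $\G$ be the Gram matrix of vectors $a_1,\dots,a_N$ in a Euclidean space. Set
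\[
\cS(\G)=\sup_{\phi_1,\dots,\phi_N\in\Lip(1,1)}\ \E\sup_{\|u\|\le1}\sum_{i=1}^N\sigma_i\,\phi_i(\langle a_i,u\rangle).
\]
Let $\cS_\chi(\G)$ be the same expectation with every $\phi_i$ equal to $\chi(t)=\max(-1,\min(1,t))$.
\end{de}

These numbers depend only on $\G$, because the vectors $(\langle a_i,u\rangle)_i$ with $\|u\|\le1$ form the image of the unit ball under $\G^{1/2}$.

\section{The Complexity of Multi-View Metric Learning}

We begin by describing the class $\cF$ exactly. We then state the main theorem, present the algorithm behind it and look at two examples. The section ends with the consequences under trace assumptions. The proofs are in the appendix.

\subsection{The hypothesis class}

\begin{prop}\label{prop:class}
The class $\cF$ contains all functions $\mathbf k(\cdot)^\top\g$ with $\|\g\|<\rho$, and each of its members has this form with $\|\g\|\le\rho$. Consequently
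\begin{equation}\label{eq:raw}
\frac{\rho}{n}\sqrt{\tr(\HH^2)/2}\le\Rad_n(\cF)\le\frac{\rho}{n}\sqrt{\tr(\HH^2)},
\end{equation}
and, with $r=L\rho/B$,
\begin{equation}\label{eq:red}
\Rad_n^{L,B}(\cF)=\frac Bn\,\cS\big(r^2\HH^2\big),\qquad
\Rad_{n,\w}^{L,B}(\cF)=\frac Bn\,\cS\Big(r^2\sum_{l=1}^v w_l^2\K_l^2\Big).
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:class}. The proposition gives the negative half of the answer to the question of~\cite{HKC}. If all entries of every $\K_l$ equal $1$, then $\tr(\K_l)=n$, and yet $\Rad_n(\cF)\ge\rho\sqrt{v/2}$ for all $n$. It also shows that any improvement of~\eqref{eq:old} by more than a factor $\sqrt2$ has to take the loss into account.

\subsection{Two-sided Rademacher complexity bound}

Let $\G\succeq0$ be of size $N\times N$ and let $\lambda>0$. We define the cost of a block $I\subseteq\{1,\dots,N\}$ as
\begin{equation}\label{eq:cost}
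c_\lambda(I)=\min\left\{|I|,\quad \frac{\tr(\G_I)}{2\lambda},\quad
\inf_{s>0}\left[\frac{s|I|}{2}+\frac1s\log\det\Big(\I+\frac s\lambda\G_I\Big)\right]\right\},
\end{equation}
with $c_\lambda(\emptyset)=0$. Minimizing over $\lambda$ and over the partitions $\mathcal P$ of $\{1,\dots,N\}$ gives
\begin{equation}\label{eq:theta}
\Theta(\G)=\inf_{\lambda>0}\ \min_{\mathcal P}\ \Big[\frac\lambda2+\sum_{I\in\mathcal P}c_\lambda(I)\Big].
\end{equation}

\begin{theo}\label{th:main}
For every positive semidefinite matrix $\G$,
\[
\frac{\Theta(\G)}{134}\le\cS(\G)\le\Theta(\G).
\]
Hence, for all kernels, all samples and all $\alpha,\beta,L,B>0$, with $r=L\beta\sqrt\alpha/B$,
\[
\frac{B}{134\,n}\,\Theta\big(r^2\HH^2\big)\le\Rad_n^{L,B}(\cF)\le\frac Bn\,\Theta\big(r^2\HH^2\big).
\]
The same bounds hold for $\Rad_{n,\w}^{L,B}(\cF)$ with $\sum_l w_l^2\K_l^2$ in place of $\HH^2$.
\end{theo}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.

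Taking a single block and its second cost gives $\Theta(\G)\le\sqrt{\tr\G}$. So our upper bound is at most $L\rho\sqrt{\tr(\HH^2)}/n$ for every $B$, and for $L=1$ and large $B$ we recover~\eqref{eq:old} with the same constant. Taking a single block, its third cost and $\lambda=sN$ gives
\begin{equation}\label{eq:logdet}
\Theta(\G)\le2\sqrt{N\log\det(\I+\G/N)}.
\end{equation}
Here a large eigenvalue contributes only its logarithm. Up to a factor $2$, this log-determinant is the information gain used in Gaussian process optimization~\cite{SKKS}.

The lower bound in Theorem~\ref{th:main} uses losses chosen for the given sample. A single standard loss does almost as well.

\begin{theo}\label{th:ramp}
For every positive semidefinite $N\times N$ matrix $\G$,
\[
\cS_\chi(\G)\le\Theta(\G)\le(150+20\log_2N)\sqrt{1+\log(1+\|\G\|)}\ \cS_\chi(\G).
\]
\end{theo}

The proof is in Appendix~\ref{app:ramp}. The usual ramp loss is $1-\chi_+(yt)$, where $\chi_+=\max(\chi,0)$ and $y=\pm1$. Since $y\chi(t)=\chi_+(yt)-\chi_+(-yt)$ and the unit ball is symmetric, every lower bound on $\cS_\chi$ holds for the ramp loss up to a factor $2$, whatever the labels.

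\begin{rem}
Theorems~\ref{th:main} and~\ref{th:ramp} hold for an arbitrary Gram matrix. They therefore cover the ball of any scalar-valued reproducing kernel Hilbert space. They also cover the Nystr\"om version of MVML. In the notation of~\cite{HKC}, that version has kernel matrix $\mathbf U\tilde\A\mathbf U^\top$, and under $\|\tilde\A\|_F\le\alpha$ the proof of Proposition~\ref{prop:class} applies with $\mathbf U\mathbf U^\top$ in place of $\HH^2$.
\end{rem}

\subsection{Algorithm}

Formula~\eqref{eq:theta} involves all partitions of the sample, but Algorithm~\ref{alg} finds a good one greedily. It scans the points in rounds, with a threshold $s_j$ that doubles each time. A point that is poorly explained by the current matrix $\Q$ is shrunk before it is added to $\Q$, and it is promoted to the next round. Layering by uncertainty goes back to Auer's work on linear bandits~\cite{Auer}, and Zhao et al.~\cite{Zhao} combine it with this kind of shrinking. In our setting one run produces both a partition, which certifies an upper bound, and a family of losses, which certifies a lower bound.

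\begin{algorithm}[ht]
\caption{Partitioning the sample}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} vectors $a_1,\dots,a_N$ with Gram matrix $\G$, and $\lambda>0$
\State $J\gets$ the least integer $J\ge0$ with $N2^{-J}\le\lambda/50$
\State $\Q\gets\lambda\I$, \ $P_0\gets\{1,\dots,N\}$, \ $t_1,\dots,t_N\gets0$
\For{$j=0,\dots,J$}
  \State $s_j\gets2^{j-J}$, \ $P_{j+1}\gets\emptyset$
  \For{$i\in P_j$}
    \State $q\gets a_i^\top\Q^{-1}a_i$, \ $\omega\gets1$
    \If{$q>s_j$}
      \State add $i$ to $P_{j+1}$, \ $t_i\gets s_j$, \ $\omega\gets\sqrt{s_j/q}$ \Comment{$i$ is promoted}
    \EndIf
    \State $\Q\gets\Q+s_j\omega^2a_ia_i^\top$
  \EndFor
\EndFor
\State \Return the blocks $I_j=P_j\setminus P_{j+1}$ $(0\le j\le J)$ and $P_{J+1}$, and $T=\sum_it_i$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:alg}
For every $\lambda>0$, the partition $\mathcal P$ and the number $T$ returned by Algorithm~\ref{alg} satisfy
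\begin{align}
\Theta(\G)\le\frac\lambda2+\sum_{I\in\mathcal P}c_\lambda(I)&\le\frac{11}{20}\lambda+9T,\label{eq:algA}\\
T&\le\pi\sqrt2\,\Big(1+\frac{10\,T}{\lambda}\Big)\cS(\G).\label{eq:algB}
\end{align}
\end{prop}

The proof is in Appendix~\ref{app:lower}. Suppose that $\G\ne0$. If $90\,\cS(\G)\le\lambda\le180\,\cS(\G)$, then~\eqref{eq:algB} gives $T\le9\,\cS(\G)$. So the smallest value of $\frac{11}{20}\lambda+9T$, as $\lambda$ ranges over the powers of two, lies between $\cS(\G)$ and $180\,\cS(\G)$. Only $O(\log 2N)$ values of $\lambda$ need to be tried, because $\cS(\G)$ is between $1$ and $N$ times $\min(1,\max_i\|a_i\|)$.

\subsection{Illustration}

Take $v=1$ and $\rho=L=B=1$. Suppose first that half of the points coincide in feature space and that the others are orthogonal to them and to each other, all with unit norm. Then $\K_1=\mathrm{blockdiag}(\mathbf 1\mathbf 1^\top,\I)$ with blocks of size $n/2$. The bound~\eqref{eq:old} exceeds $1/2$, whereas~\eqref{eq:logdet} gives
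\[
\Rad_n^{1,1}(\cF)\le2\sqrt{\frac{\log(1+n/4)+1/2}{n}}.
\]

The second example shows why partitions are needed. The kernel matrices $\K_1=\mathbf 1\mathbf 1^\top/\sqrt n$ and $\K_1=\sqrt n\,e_1e_1^\top$ have the same eigenvalues. For the first, $\cS_\chi(\K_1^2)=\E|\sum_i\sigma_i|\ge\sqrt{n/2}$. For the second, putting the first point in a block of its own gives $\Theta(\K_1^2)\le1$. Any bound that depends only on the eigenvalues is thus too large on the second sample by a factor of at least $\sqrt{n/2}$. This remains true if the bound is designed for $\chi$ alone.

\subsection{Weaker trace assumptions and generalization}

We now give the positive half of the answer to the question of~\cite{HKC}. The next result covers the whole scale between the usual assumption ($p=1$) and theirs ($p=2$).

\begin{cor}\label{cor:trace}
Let $1\le p\le2$, $\tau>0$ and $\varepsilon=\sqrt\tau\,\big(\frac{r^2}{nv}\big)^{p/4}$. If $\tr(\K_l^p)\le\tau n$ for all $l$, then
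\[
\Rad_n^{L,B}(\cF)\le2Bv\varepsilon.
\]
Conversely, if $n^{-1/2}\le\varepsilon\le1$, there are Gram matrices with $\tr(\K_l^p)\le\tau n$ and entries in $[0,\tau^{1/p}]$ for which $\Rad_n^{L,B}(\cF)\ge Bv\varepsilon/4$. This lower bound already holds for the function $t\mapsto B\chi(Lt/B)$.

Under the usual assumption $\tr(\K_l)\le\tau n$ we have
\[
\Rad_n^{L,B}(\cF)\le\frac{2\sqrt{BL\rho\tau}\;v^{3/4}}{n^{1/4}},\qquad
\Rad_{n,\w}^{L,B}(\cF)\le\frac{2\sqrt{BL\rho\tau\|\w\|_1}}{n^{1/4}}.
\]
\end{cor}

For $p<2$ and fixed parameters, the condition on $\varepsilon$ holds for all large $n$. The exact worst-case rate is then $n^{-p/4}$, so that $p=2$ is the weakest assumption on this scale that gives $n^{-1/2}$. For the uniform weights $w_l=1/v$ used in~\cite{HKC}, the last bound does not depend on the number of views. For comparison, Proposition~\ref{prop:class} and the bound of~\cite{SST} would give the rate $n^{-1/4}\sqrt{\log n}$ when $p=1$, for the ramp loss only.

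The class $\cF$ depends on the training sample through $\mathbf k$, so the textbook passage from Rademacher complexity to generalization does not apply to it directly. We handle this by enlarging the class over a ghost sample, as in~\cite{Gat,Foster}.

\begin{cor}\label{cor:gen}
Let the pairs $(x_i,y_i)$ be i.i.d. Assume that $k_l(x,x)\le\tau$ for all $l$ and $x$, and that $\ell(y,\cdot)\in\Lip(L,B)$ for all $y$. Then, with probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
\E_{(x,y)}\ell\big(y,\w^\top f(x)\big)\le\frac1n\sum_{i=1}^n\ell\big(y_i,\w^\top f(x_i)\big)
+\frac{5\sqrt{BL\rho\tau\|\w\|_1}}{n^{1/4}}+B\sqrt{\frac{8\log(1/\delta)}{n}}.
\]
\end{cor}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}

We have determined, on every sample and up to a universal constant, the worst-case Rademacher complexity of MVML over bounded Lipschitz losses. The formula contains the bound of~\cite{HKC} and gives the optimal rate under the usual trace assumption. It also leads to a generalization bound that vanishes for all bounded kernels.

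We have not tried to optimize the constant $134$. For the ramp loss alone a logarithmic gap remains, and within this gap a bound specific to that loss, such as the one in~\cite{SST}, can be smaller than ours. It would also be of interest to find two-sided formulas for the block-sparse version of MVML and for losses that depend on the $v$ outputs in a general nonlinear way.

\appendix
\section{Appendix}

We use two known inequalities repeatedly.

\medskip\noindent\emph{Contraction}~\cite{MZ}. If $h,g_1,\dots,g_N$ are bounded real functions on a set and the $\phi_i$ are $1$-Lipschitz, then
\begin{equation}\label{eq:contr}
\E\sup_u\Big[h(u)+\sum_i\sigma_i\phi_i(g_i(u))\Big]\le\E\sup_u\Big[h(u)+\sum_i\sigma_ig_i(u)\Big].
\end{equation}
\emph{Khinchin--Kahane}~\cite{LO}. For vectors $z_i$ in any normed space,
\begin{equation}\label{eq:KK}
\E\Big\|\sum_i\sigma_iz_i\Big\|^2\le2\Big(\E\Big\|\sum_i\sigma_iz_i\Big\|\Big)^2.
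\end{equation}

\subsection{Proof of Proposition~\ref{prop:class}}\label{app:class}

If $\g=\A^{1/2}u$ with $\|\A\|_F\le\alpha$ and $\|u\|\le\beta$, then $\|\g\|^2\le\|\A\|\beta^2\le\rho^2$. Conversely, let $\|\g\|<\rho$. For small $\epsilon>0$ the matrix $\A=\g\g^\top/\beta^2+\epsilon\I$ is positive definite and has $\|\A\|_F\le\alpha$. The vector $u=\A^{-1/2}\g$ satisfies
\[
\|u\|^2=\frac{\|\g\|^2}{\|\g\|^2/\beta^2+\epsilon}\le\beta^2.
\]
This proves the first claim.

The vectors $(f^l(x_i))_{l,i}$ with $f\in\cF$ thus form a dense subset of $\{\rho\HH u:\|u\|\le1\}$. Hence $\Rad_n(\cF)=\frac\rho n\E\|\HH\sigma\|$. Since $\E\|\HH\sigma\|^2=\tr(\HH^2)$, Jensen's inequality and~\eqref{eq:KK} give~\eqref{eq:raw}.

The members of $\Lip(L,B)$ are exactly the functions $t\mapsto B\phi(Lt/B)$ with $\phi\in\Lip(1,1)$. So~\eqref{eq:red} follows from Definition~\ref{de:S}, applied to the rows of $r\HH$ and to the rows of $r[w_1\K_1,\dots,w_v\K_v]$. \qed

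\subsection{Proof of Theorem~\ref{th:main}: upper bound}\label{app:upper}

Since the loss is bounded, we can subtract a quadratic offset from the process at a controlled price. Such offsets appear in~\cite{LRS}, and the exponential moment of the offset Gaussian process is the Wills functional~\cite{Vitale}. We need a weighted form of Mourtada's comparison theorem for this functional~\cite[Theorem~4.1]{Mourtada}, which is the case $h=0$ below. We include the proof, a Gaussian interpolation in the manner of~\cite{Kahane}.

\begin{lem}\label{lem:comp}
Let $\Omega$ be a compact metric space, and let $h:\Omega\to\R$ and $\varphi,\psi:\Omega\to\R^d$ be continuous. Suppose that $\|\varphi(u)-\varphi(u')\|\le\|\psi(u)-\psi(u')\|$ for all $u,u'$. Then, for a standard Gaussian vector $\xi$,
\[
\E\sup_{u}e^{h(u)+\langle\xi,\varphi(u)\rangle-\|\varphi(u)\|^2/2}\le
\E\sup_{u}e^{h(u)+\langle\xi,\psi(u)\rangle-\|\psi(u)\|^2/2}.
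\]
\end{lem}

\begin{proof}
By monotone convergence we may assume that $\Omega$ is finite. For $q\ge1$ put $F(y)=(\sum_ue^{qy_u})^{1/q}$. Differentiation shows that $\partial_{uu'}F\le0$ for $u\ne u'$, and that $\sum_{u'}\partial_{uu'}F=\partial_uF$. Let $\xi'$ be an independent copy of $\xi$, and for $t\in[0,1]$ let
\[
Y_u(t)=h(u)+\sqrt{1-t}\,\langle\xi,\varphi(u)\rangle+\sqrt t\,\langle\xi',\psi(u)\rangle-\tfrac{1-t}2\|\varphi(u)\|^2-\tfrac t2\|\psi(u)\|^2.
\]
Write $C_{uu'}=\langle\psi(u),\psi(u')\rangle-\langle\varphi(u),\varphi(u')\rangle$. For $0<t<1$, Gaussian integration by parts gives
\begin{align*}
\frac d{dt}\E F(Y(t))&=\frac12\E\Big[\sum_{u,u'}C_{uu'}\,\partial_{uu'}F-\sum_uC_{uu}\,\partial_uF\Big]\\
&=-\frac14\sum_{u\ne u'}(C_{uu}+C_{u'u'}-2C_{uu'})\,\E\partial_{uu'}F .
\end{align*}
The factor in parentheses equals $\|\psi(u)-\psi(u')\|^2-\|\varphi(u)-\varphi(u')\|^2\ge0$. Hence $\E F(Y(0))\le\E F(Y(1))$, and we let $q\to\infty$.
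\end{proof}

Fix $\phi_1,\dots,\phi_N\in\Lip(1,1)$, a number $\lambda>0$ and a partition, and choose one of the three costs in~\eqref{eq:cost} for each block. Let $I_{\rm size}$ be the union of the blocks with the first cost, and $I_{\rm tr}$ the union of those with the second. Let $I_1,\dots,I_m$ be the remaining blocks, with arbitrary positive parameters, numbered so that $s_1\le\dots\le s_m$. It suffices to prove that $R=\E\sup_{\|u\|\le1}\sum_i\sigma_i\phi_i(\langle a_i,u\rangle)$ satisfies
\begin{equation}\label{eq:goal}
R\le\frac\lambda2+|I_{\rm size}|+\frac{\tr(\G_{I_{\rm tr}})}{2\lambda}
+\sum_{j=1}^m\Big[\frac{s_j|I_j|}2+\frac1{s_j}\log\det\Big(\I+\frac{s_j}\lambda\G_{I_j}\Big)\Big].
\end{equation}
The term $\lambda/2$ may be paid only once, so the blocks cannot be treated separately.

\paragraph{Step 1: offsets.}
Let $\X_j$ be the matrix with rows $a_i^\top$, $i\in I_j$, and let $\varphi_j(u)=(\phi_i(\langle a_i,u\rangle))_{i\in I_j}$. Let $\xi_j\in\R^{I_j}$ be independent standard Gaussian vectors. Put $\gamma=\sqrt{\pi/2}$ and $b_0=\sum_{i\in I_{\rm tr}}\sigma_ia_i$. For $0\le k\le m$ define
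\begin{align*}
W_k=\sup_{\|u\|\le1}\Big[\langle b_0,u\rangle-\frac\lambda2\|u\|^2
&+\sum_{j\le k}\Big(\gamma\langle\xi_j,\X_ju\rangle-\frac{s_j}2\|\X_ju\|^2\Big)\\
&+\sum_{j>k}\Big(\gamma\langle\xi_j,\varphi_j(u)\rangle-\frac{s_j}2\|\varphi_j(u)\|^2\Big)\Big].
\end{align*}
In $R$, we bound each term with $i\in I_{\rm size}$ by $1$, and we remove the functions $\phi_i$ with $i\in I_{\rm tr}$ by~\eqref{eq:contr}. A standard Gaussian variable is a uniform sign times an independent modulus of mean $1/\gamma$. By Jensen's inequality, replacing the signs in $I_j$ by $\gamma\xi_j$ does not decrease the expectation. Finally, $\|u\|^2\le1$ and $\|\varphi_j(u)\|^2\le|I_j|$. Therefore
\begin{equation}\label{eq:step1}
R\le\frac\lambda2+|I_{\rm size}|+\sum_{j=1}^m\frac{s_j|I_j|}2+\E W_0.
\end{equation}

\paragraph{Step 2: removing the losses.}
Condition on $b_0$. Put $\eta_j=s_j/\gamma^2$ and define $\cE_jW=\eta_j^{-1}\log\E_{\xi_j}e^{\eta_jW}$. These operators are monotone and commute with the addition of constants. The $W_k$ grow at most linearly in the $\xi_j$, so all expressions in this step are finite. We have three inequalities:
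\begin{enumerate}
\item[(i)] $\E_{\xi_j}W\le\cE_jW$, by Jensen's inequality.
\item[(ii)] $\cE_kW_{k-1}\le\cE_kW_k$. This is Lemma~\ref{lem:comp} with $\varphi=\eta_k\gamma\varphi_k$ and $\psi(u)=\eta_k\gamma\X_ku$, where $h$ is $\eta_k$ times the remaining terms. Note that $\eta_ks_k=(\eta_k\gamma)^2$.
\item[(iii)] $\cE_j\cE_kW\le\cE_k\cE_jW$ for $k<j$. Since $\eta_k\le\eta_j$, this is Minkowski's integral inequality with exponent $\eta_j/\eta_k$, applied to $e^{\eta_kW}$.
\end{enumerate}
Let $M_k=(\cE_1\cdots\cE_k)(\cE_m\cdots\cE_{k+1})W_k$, where the rightmost operator acts first. By (i), $\E_\xi W_0\le M_0$. In $M_{k-1}$ the operator that acts first is $\cE_k$. We replace $W_{k-1}$ by $W_k$ using (ii), and then move $\cE_k$ to the left of $\cE_m\cdots\cE_{k+1}$ using (iii). This gives $M_{k-1}\le M_k$. Hence
\begin{equation}\label{eq:step2}
\E_\xi W_0\le\cE_1\cdots\cE_mW_m.
\end{equation}

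\paragraph{Step 3: Gaussian integrals.}
Put $\Q_0=\lambda\I$, $\Q_j=\Q_{j-1}+s_j\X_j^\top\X_j$ and $b_j=b_{j-1}+\gamma\X_j^\top\xi_j$. Let
\[
V_j=\sup_u\big[\langle b_j,u\rangle-\tfrac12u^\top\Q_ju\big]=\tfrac12b_j^\top\Q_j^{-1}b_j,
\]
where $u$ now ranges over the whole space. Then $W_m\le V_m$. We compute
\begin{align*}
\E_{\xi_j}e^{\eta_jV_j}
&=\int\sup_u\exp\Big(\eta_j\big[\langle b_{j-1},u\rangle-\tfrac12u^\top\Q_{j-1}u\big]-\tfrac12\|\xi-\eta_j\gamma\X_ju\|^2\Big)\frac{d\xi}{(2\pi)^{|I_j|/2}}\\
&\overset{(a)}=e^{\eta_jV_{j-1}}\int\exp\Big(-\tfrac12\min_u\big[\eta_ju^\top\Q_{j-1}u+\|\xi-\eta_j\gamma\X_ju\|^2\big]\Big)\frac{d\xi}{(2\pi)^{|I_j|/2}}\\
&\overset{(b)}=e^{\eta_jV_{j-1}}\det\big(\I+s_j\X_j\Q_{j-1}^{-1}\X_j^\top\big)^{1/2}.
\end{align*}
In $(a)$ we translated $u$ by $u_0=\Q_{j-1}^{-1}b_{j-1}$ and $\xi$ by $\eta_j\gamma\X_ju_0$. In $(b)$ we used that the minimum equals $\xi^\top(\I+s_j\X_j\Q_{j-1}^{-1}\X_j^\top)^{-1}\xi$. Now $\Q_{j-1}\succeq\lambda\I$ and $\frac1{2\eta_j}=\frac\pi{4s_j}\le\frac1{s_j}$, so
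\[
\cE_jV_j\le V_{j-1}+\frac1{s_j}\log\det\Big(\I+\frac{s_j}\lambda\G_{I_j}\Big).
\]
We apply this in~\eqref{eq:step2} for $j=m,\dots,1$, and then average over $b_0$, using $\E V_0=\tr(\G_{I_{\rm tr}})/(2\lambda)$. Together with~\eqref{eq:step1} this gives~\eqref{eq:goal}. Thus $\cS(\G)\le\Theta(\G)$. \qed

\subsection{Proof of Proposition~\ref{prop:alg} and of the lower bound in Theorem~\ref{th:main}}\label{app:lower}

We will fit the signs with a random vector whose norm is controlled only on average. The next lemma bounds what such a vector can gain by leaving the unit ball.

\begin{lem}\label{lem:peel}
Let $u_1,\dots,u_m$ be fixed vectors and $D=\sum_k\|u_k\|^2$. Let $U=\sum_k\zeta_ku_k$, where the $\zeta_k$ are independent uniform signs or independent standard Gaussian variables. The vector $\zeta$ may depend on $\sigma$ in any way. Then, for all $\phi_i\in\Lip(1,1)$,
\[
\E\sum_i\sigma_i\phi_i(\langle a_i,U\rangle)\le(1+20D)\,\cS(\G).
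\]
If all the $\phi_i$ equal $\chi$, the same holds with $\cS_\chi(\G)$ in place of $\cS(\G)$.
\end{lem}

\begin{proof}
Let $M$ be $\cS(\G)$ in the first case and $\cS_\chi(\G)$ in the second. Put $F(u)=\sum_i\sigma_i[\phi_i(\langle a_i,u\rangle)-\phi_i(0)]$, so that the left-hand side is $\E F(U)$. For $t\ge1$ we have
\[
\E\sup_{\|u\|\le t}F(u)\le tM.
\]
In the first case this holds because $y\mapsto\phi_i(ty)/t$ belongs to $\Lip(1,1)$. In the second it follows from~\eqref{eq:contr}, because $\chi(ty)/t=\chi(t\chi(y))/t$ is a $1$-Lipschitz function of $\chi(y)$.

Let $Z_t=\sup_{\|u\|\le t}|F(u)|$. Since $F(0)=0$ and $-F$ has the same law as $F$, we get $\E Z_t\le2tM$. By~\eqref{eq:KK} for the supremum norm, $(\E Z_t^2)^{1/2}\le2\sqrt2\,tM$. Each coordinate of $U$ satisfies $\E U_c^4\le3(\E U_c^2)^2$, so the triangle inequality in $L_2$ gives $\E\|U\|^4\le3D^2$. Moreover
\[
F(U)\le\sup_{\|u\|\le1}F(u)+\sum_{k\ge0}Z_{2^{k+1}}\mathbf 1\{\|U\|>2^k\}.
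\]
By the Cauchy--Schwarz and Markov inequalities,
\[
\E F(U)\le M+\sum_{k\ge0}2\sqrt2\cdot2^{k+1}M\cdot\sqrt3\,D\,4^{-k}=(1+8\sqrt6\,D)M\le(1+20D)M.\qedhere
\]
\end{proof}

\paragraph{Proof of~\eqref{eq:algA}.}
An update in round $j$ multiplies $\det\Q$ by $1+s_j\omega^2q\le1+s_j^2$. The points of $I_j$ are added with $\omega=1$ in round $j$, so at the end of that round $\Q\succeq\lambda\I+s_j\sum_{i\in I_j}a_ia_i^\top$. Hence
\[
\log\det\Big(\I+\frac{s_j}\lambda\G_{I_j}\Big)\le\sum_{k\le j}s_k^2|P_k|.
\]
We charge $P_{J+1}$ its size, and $I_j$ its third cost with parameter $s_j$. Since $\sum_{j\ge k}1/s_j\le2/s_k$, the total cost is at most
\[
|P_{J+1}|+\frac12\sum_{j=0}^Js_j|I_j|+2\sum_{k=0}^Js_k|P_k|.
\]
We count the contribution of each index to this sum. An index $i\in I_j$ with $j\ge1$ has $t_i=s_j/2$ and contributes at most $s_j/2+4s_j=9t_i$. An index in $P_{J+1}$ has $t_i=1$ and contributes at most $5$. An index in $I_0$ contributes $5s_0/2$. The total is therefore at most $9T+\frac52Ns_0\le9T+\lambda/20$, which proves~\eqref{eq:algA}.

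\paragraph{Proof of~\eqref{eq:algB}.}
We may assume that some index is promoted, since otherwise $T=0$. Consider the \emph{last} promotion of each promoted index. Renumber the indices so that the promoted ones are $1,\dots,m$, in the order in which these last promotions occur. Then $0<t_1\le\dots\le t_m\le1$ and $T=\sum_{k\le m}t_k$.

Let $\Q_k$ be the matrix $\Q$ just before the last promotion of $k$, let $\omega_k\in(0,1)$ be the factor used in that promotion, and put $z_k=\omega_ka_k$. By construction,
\[
z_k^\top\Q_k^{-1}z_k=t_k,\qquad \Q_k\succeq\lambda\I,\qquad \Q_{k+1}\succeq\Q_k+t_kz_kz_k^\top\quad(k<m).
\]
Define $u_k=\Q_k^{-1}z_k/\sqrt2$, $\Sigma_k=\Q_k^{-1}/t_k$ and $\Sigma_{m+1}=0$. The Sherman--Morrison formula gives, for $k\le m$,
\[
\Sigma_{k+1}\preceq\frac1{t_k}\big(\Q_k+t_kz_kz_k^\top\big)^{-1}
=\Sigma_k-\frac{2u_ku_k^\top}{1+t_k^2}\preceq\Sigma_k-u_ku_k^\top.
\]
Summing, we obtain $\sum_{l\ge k}u_lu_l^\top\preceq\Sigma_k$. With $b_{kl}=\langle z_k,u_l\rangle$ it follows that
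\begin{equation}\label{eq:tri}
b_{kk}=\frac{t_k}{\sqrt2},\qquad\sum_{l\ge k}b_{kl}^2\le z_k^\top\Sigma_kz_k=1,\qquad\sum_k\|u_k\|^2\le\frac T{2\lambda}.
\end{equation}

We have no control of $b_{kl}$ for $l<k$. We therefore use periodic losses, for which these terms only shift a phase. Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[0,2\pi)$, and independent of $\sigma$. Take $\phi_k(y)=\sin(\omega_ky+\theta_k)$ for $k\le m$ and $\phi_k=0$ for $k>m$. All these functions are in $\Lip(1,1)$. Define recursively
\[
\psi_k=\theta_k+\sum_{l<k}\zeta_lb_{kl},\qquad\zeta_k=\sigma_k\sign(\cos\psi_k),
\]
with $\sign0=1$, and let $U=\sum_k\zeta_ku_k$.

For fixed $\theta$, the map $(\sigma_1,\dots,\sigma_m)\mapsto\zeta$ is a bijection of $\{-1,1\}^m$. So $\zeta$ is uniform and independent of $\theta$. In particular $\psi_k$ is uniform modulo $2\pi$ and independent of $(\zeta_l)_{l\ge k}$. Averaging first over $(\zeta_l)_{l>k}$ and then over $\zeta_k$ gives
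\begin{align*}
\E\sigma_k\phi_k(\langle a_k,U\rangle)
&=\E\Big[\zeta_k\sign(\cos\psi_k)\,\sin\Big(\psi_k+\sum_{l\ge k}\zeta_lb_{kl}\Big)\Big]\\
&=\E|\cos\psi_k|\;\sin b_{kk}\prod_{l>k}\cos b_{kl}\\
&\ge\frac2\pi\,b_{kk}\prod_{l\ge k}\Big(1-\frac{b_{kl}^2}2\Big)\ \ge\ \frac{b_{kk}}\pi .
\end{align*}
The last step uses~\eqref{eq:tri}. Summing over $k$ yields
\[
\E\sum_k\sigma_k\phi_k(\langle a_k,U\rangle)\ge\frac T{\pi\sqrt2}.
\]
By Lemma~\ref{lem:peel}, applied conditionally on $\theta$ with $D\le T/(2\lambda)$, the left-hand side is at most $(1+10T/\lambda)\,\cS(\G)$. This proves~\eqref{eq:algB}.

\paragraph{Proof of the lower bound.}
Write $\Theta=\Theta(\G)$, which we may assume to be positive, and run the algorithm with $\lambda=\Theta$. By~\eqref{eq:algA}, $T\ge\Theta/20$. Hence $1+10T/\Theta\le30T/\Theta$, and~\eqref{eq:algB} gives
\[
\Theta\le30\pi\sqrt2\;\cS(\G)\le134\,\cS(\G).
\]
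The statements of Theorem~\ref{th:main} about $\cF$ follow from~\eqref{eq:red}. \qed

\subsection{Proof of Theorem~\ref{th:ramp}}\label{app:ramp}

The first inequality follows from Theorem~\ref{th:main}. Write $M=\cS_\chi(\G)$. If $\|a_i\|\le1$ for all $i$, then $\chi$ acts as the identity, and~\eqref{eq:KK} gives $\Theta(\G)\le\sqrt{\tr\G}\le\sqrt2M$. Otherwise some $\|a_i\|$ exceeds $1$. Dropping all other terms by Jensen's inequality then shows that $M\ge1$, which we assume from now on. Put $\lambda=200M$ and $\kappa=1+\log(1+\|\G\|)$.

\paragraph{One scale.}
Fix $s\in(0,1]$. We reweight the points by a regularized form of the variational problem behind the Forster transform~\cite{Barthe,Forster}. Let $d\in(0,1]^N$ minimize
\[
\log\det\Q-s^2\sum_i\log d_i,\qquad\text{where}\quad\Q=\lambda\I+s\sum_id_ia_ia_i^\top.
\]
A minimizer exists because the objective tends to $+\infty$ when some $d_i$ tends to $0$. Let $q_i=d_ia_i^\top\Q^{-1}a_i$ and $T=\sum_iq_i$. The derivative of the objective with respect to $\log d_i$ is $s(q_i-s)$. Hence $q_i\le s$, with equality whenever $d_i<1$.

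Let $u_i=\sqrt{d_i}\,\Q^{-1}a_i$. Then $\sum_iu_iu_i^\top\preceq\Q^{-1}/s$ and $\sum_i\|u_i\|^2\le T/\lambda$. Take independent standard Gaussian variables $\xi_i$, and put $\sigma_i=\sign\xi_i$ and $U=\sum_i\xi_iu_i$.

Fix $i$ with $a_i\ne0$. Write $\langle a_i,U\rangle=\nu Y$, where $\nu>0$ and $Y$ is standard Gaussian, and let $c$ be the correlation of $Y$ and $\xi_i$. Then
\[
\nu^2\le\frac{q_i}{sd_i}\le\frac1{d_i},\qquad c\,\nu=\frac{q_i}{\sqrt{d_i}}>0.
\]
The conditional expectation $\E[\sigma_i\mid Y=y]$ has the sign of $y$. Its modulus is $\mathbb P(\sqrt{1-c^2}\,|Z|\le c|y|)$, where $Z$ is standard Gaussian. For $|y|\ge1$ this is at least $\mathbb P(|Z|\le c)$, which is at least $0.68\,c$ by concavity in $c$. Since $\mathbb P(|Y|\ge1)\ge0.31$, we get
\[
\E\sigma_i\chi(\langle a_i,U\rangle)\ge\frac{c\min(1,\nu)}5=\frac{c\,\nu}{5\max(1,\nu)}\ge\frac{q_i}5.
\]
The resulting inequality is trivial when $a_i=0$. Lemma~\ref{lem:peel} now gives $T/5\le(1+20T/\lambda)M=M+T/10$, that is, $T\le10M$.

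Let $P(s)=\{i:d_i<1\}$. The eigenvalues of $\Q/\lambda$ have the form $1+y$ with $0\le y\le\|\G\|$, and the numbers $y/(1+y)$ sum to $\tr(\I-\lambda\Q^{-1})=sT$. For such $y$ we have $\log(1+y)\le\kappa y/(1+y)$. Therefore
\begin{equation}\label{eq:scale}
s|P(s)|\le10M,\qquad\log\det\Big(\I+\frac s\lambda\G_I\Big)\le10\kappa sM\quad\text{whenever }I\cap P(s)=\emptyset.
\end{equation}

\paragraph{All scales.}
Let $J=\lceil\log_2N\rceil$ and $s_j=2^{j-J}$ for $0\le j\le J$. Put $i$ in $I_j$ if $j$ is the least index with $i\notin P(s_j)$. The points left over lie in $P(1)$, so they form a block of size at most $10M$. For $j\ge1$ we have $I_j\subseteq P(s_{j-1})$, and so $s_j|I_j|\le20M$. The same bound holds for $j=0$, because $s_0N\le1\le M$.

We evaluate~\eqref{eq:theta} on this partition, with $\sqrt\kappa\,\lambda$ in place of $\lambda$ and with the parameter $\sqrt\kappa\,s_j$ for the block $I_j$. By~\eqref{eq:scale},
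\[
\Theta(\G)\le100\sqrt\kappa M+10M+20(J+1)\sqrt\kappa M\le(150+20\log_2N)\sqrt\kappa\,M.
\]
This is the second inequality. \qed

\subsection{Proofs of Corollaries~\ref{cor:trace} and~\ref{cor:gen}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
For $y\ge0$ we have $\log(1+y)\le\min(y,\sqrt y)\le y^{p/2}$. With $N=nv$, this gives
\[
\log\det\Big(\I+\frac{r^2}N\HH^2\Big)\le\Big(\frac{r^2}N\Big)^{p/2}\tr(\HH^p)\le N\varepsilon^2.
\]
The upper bound $2Bv\varepsilon$ follows from Theorem~\ref{th:main} and~\eqref{eq:logdet}. The same argument with $p=1$ shows that every matrix $\X$ with $n$ rows satisfies
\begin{equation}\label{eq:nuc}
\cS(\X\X^\top)\le2n^{1/4}\|\X\|_*^{1/2}.
\end{equation}
If $\tr(\K_l)\le\tau n$, the matrix $\X=r[w_1\K_1,\dots,w_v\K_v]$ has $\|\X\|_*\le r\|\w\|_1\tau n$. This gives the bound on $\Rad_{n,\w}^{L,B}(\cF)$.

For the converse, let $m=\lceil\varepsilon^{-2}\rceil$, so that $m\le n$ and $m\le2\varepsilon^{-2}$. Let $k=\lfloor n/m\rfloor\ge n/(2m)$. Let every $\K_l$ have $k$ diagonal blocks of size $m\times m$ with all entries equal to $(\tau m)^{1/p}/m$, and zeros elsewhere. The entries lie in $[0,\tau^{1/p}]$, and $\tr(\K_l^p)=k\tau m\le\tau n$.

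Given the signs, let $u$ be equal to $\pm1/\sqrt N$ on each of the $kv$ blocks of $\HH$, with the sign of the sum of the $\sigma_{il}$ over that block, and zero elsewhere. Then $\|u\|\le1$. On each block the entries of $r\HH u$ have that same sign, and their modulus is $r(\tau m)^{1/p}/\sqrt N=(m\varepsilon^2)^{1/p}\ge1$. By~\eqref{eq:KK},
\[
\cS_\chi(r^2\HH^2)\ge kv\,\E\Big|\sum_{i=1}^m\sigma_i\Big|\ge kv\sqrt{\frac m2}\ge\frac{nv}{2\sqrt{2m}}\ge\frac{nv\varepsilon}4.
\]
Multiplying by $B/n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Let $\Delta$ be the supremum over $\cF$ of the true risk minus the empirical risk, and let $(x_i',y_i')_{i\le n}$ be an independent copy of the sample. Let $\bar\cF$ consist of the functions
\[
f^l(x)=\sum_{i=1}^n\big[g_{il}\,k_l(x_i,x)+g_{il}'\,k_l(x_i',x)\big],\qquad\|\g\|^2+\|\g'\|^2\le\rho^2.
\]
This class contains $\cF$ by Proposition~\ref{prop:class}, and it does not change when $(x_i,y_i)$ and $(x_i',y_i')$ are exchanged. By Jensen's inequality and symmetrization, $\E e^{t\Delta}\le\E e^{tW}$ for all $t>0$, where
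\[
W=\frac1n\sup_{f\in\bar\cF}\sum_{i=1}^n\sigma_i\Big[\ell\big(y_i',\w^\top f(x_i')\big)-\ell\big(y_i,\w^\top f(x_i)\big)\Big].
\]

Condition on both samples and split the supremum in two. Then $\E_\sigma W$ is at most a sum of two terms of the form $\frac Bn\cS(\X\X^\top)$, with $\X=r[w_1\mathbf C_1,\dots,w_v\mathbf C_v]$. Here $\mathbf C_l$ is the $n\times2n$ matrix of values of $k_l$ between one of the two samples and the pooled sample. It is a product of two feature matrices whose Frobenius norms are at most $\sqrt{n\tau}$ and $\sqrt{2n\tau}$, so $\|\mathbf C_l\|_*\le\sqrt2\,n\tau$. By~\eqref{eq:nuc} and $4\cdot2^{1/4}\le5$,
\[
\E_\sigma W\le\mu:=5\sqrt{BL\rho\tau\|\w\|_1}\;n^{-1/4}.
\]

Changing one sign changes $W$ by at most $4B/n$. The bounded differences inequality in its exponential form~\cite{McD} states that a function of independent variables with differences at most $c_i$ satisfies $\E e^{t(W-\E W)}\le e^{t^2\sum_ic_i^2/8}$. Applying it to the signs gives
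\[
\E e^{t\Delta}\le\exp\big(t\mu+2t^2B^2/n\big).
\]
By Markov's inequality, $\mathbb P(\Delta>\mu+\epsilon)\le\exp(-n\epsilon^2/(8B^2))$ for every $\epsilon>0$, which is the claim.
\end{proof}

\end{document}
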